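# Learning rates for derivative data and the spectral geometry of the input distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much noisy derivative data improve learning in a reproducing kernel Hilbert space when the input distribution is fixed. For every smooth Mercer kernel and every distribution, the minimax risk is given up to constants by an eigenvalue counting function. A weighted Hermite learning algorithm attains it without knowing the distribution, up to an additive term of order $\log m/m$ for $m$ samples. For Sobolev kernels and gradient data on nondegenerate regular sets, we reduce the counting function to the spectra of graph Laplacians. When the set carries a diffusion, the learning rate has three regimes and depends on the walk dimension. For derivatives up to order $s$ on a domain, the Hölder exponent $1-1/(2s)$ of the boundary is the sharp threshold for the full improvement.

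*MSC:* 68T05; 62G08; 28A80; 35P20

*Keywords:* Learning theory; Reproducing kernel Hilbert spaces; Hermite learning; Minimax rates; Spectral dimension; Irregular domains

## 1. Introduction

Derivatives of a target function are often observed along with its values. Kernel methods can use them because differentiation at a point is a bounded functional on a *reproducing kernel Hilbert space* (RKHS) with a smooth kernel.

Let $X\subset\mathbb R^n$ be compact and equal to the closure of its interior. Let $K\in C^{2s}(X\times X)$ be a Mercer kernel with RKHS $\mathscr H_K$. Zhou [21] proved, with no condition on the boundary of $X$, the *derivative reproducing property*

$$D^\alpha f(x)=\langle (D^\alpha K)_x,f\rangle_K\qquad\forall x\in X,\ f\in\mathscr H_K,\ |\alpha|\le s. \tag{1.1}$$

He deduced a representer theorem and left the learning rates open. We find these rates and show that, unlike (1.1), they depend strongly on the geometry of the inputs.

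### 1.1. Learning with derivative data

Write $S_xf=(D^\alpha f(x))_{|\alpha|\le s}$. We observe $x_1,\dots,x_m$, drawn independently from a probability measure $\rho$ on $X$, and

$$y_i=S_{x_i}f^*+\varepsilon_i ,$$

where the $\varepsilon_i$ are independent standard Gaussian vectors, independent of the inputs. The *Hermite learning algorithm* of [21] is

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathscr H_K}\Big\{\frac1m\sum_{i=1}^m|S_{x_i}f-y_i|^2+\lambda\|f\|_K^2\Big\}. \tag{1.2}$$

With $\|\cdot\|_\rho$ the norm of $L^2(\rho)$, the *minimax risk* is

$$\mathcal R^{(s)}_m(\rho)=\inf_{\hat f}\sup_{\|f^*\|_K\le1}\mathbb E\|\hat f-f^*\|_\rho^2 .$$

The infimum is over all estimators, which may depend on $\rho$. The case $s=0$ is learning from values alone.

Shi, Guo and Zhou [18] gave an error analysis for Hermite learning. Hall and Yatchew [9] showed that derivative data can lower the dimension that enters the rate. Dai and Chien [5] found minimax rates in tensor product spaces, for lattice designs and for densities bounded above and below. Recent upper bounds for kernel methods with differential data are in [4]. In the tradition of Pinsker [17], Pathak, Wainwright and Xiao [16] expressed the minimax risk of a general random linear model as a supremum over Gaussian priors.

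Our first goal is a formula that can be evaluated without a Fourier basis. Theorem 1 gives one. Its first part may be viewed as a dual form of the principle in [16]. Its second part gives a single algorithm for all distributions.

### 1.2. Gradients on sets of a given dimension

Let $\mathscr H_K$ be the Sobolev space of order $\tau$, and let $\rho$ give mass about $r^a$ to balls of radius $r$ centred on its support. Put $\sigma=\tau-(n-a)/2$. From values alone the risk is of order $m^{-2\sigma/(2\sigma+a)}$, whatever the shape of the support. On a torus of dimension $a>2$, a Fourier computation shows that gradients replace $a$ by $a-2$.

Our main goal is the law behind this special case. Theorem 2 expresses the risk through graph Laplacians of $\rho$. If the support carries a diffusion that travels distance $r$ in time $r^\beta$, Theorem 3 then gives

$$\mathcal R_m^{(1)}(\rho)\asymp\min\Big\{m^{-\frac{2\sigma}{2\sigma+a}},\ \max\Big\{m^{-\frac{2\sigma-2}{2\sigma-2+a-d_*}},\ m^{-\frac{2\sigma}{2\sigma+a-2}}\Big\}\Big\},\qquad d_*=\frac{2a}\beta, \tag{1.3}$$

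with explicit logarithmic factors at the two transitions. Here $\beta$ is the *walk dimension* and $d_*$ the *spectral dimension*. Laplacian spectra are known to govern regression when smoothness is defined by the Laplacian [12]. In our model the function class and the gradients are Euclidean, and no diffusion is part of the problem.

**Example 1** (*Same dimension, different rates*). Take $n=2$, $a=\log3/\log2$ and $\tau=3-a/2$. The Sierpiński gasket and a Koch curve of dimension $a$ both have the rate $m^{-0.716}$ from values, with exponents rounded. With gradients, the rate is $m^{-0.901}$ on the gasket and $m^{-0.774}$ on the curve.

**Example 2** (*Lower dimension can hurt*). For the same kernel, the rate with gradients on a square is $\log m/m$. So learning is polynomially harder on both sets of Example 1 than on a square that contains them.

### 1.3. Regularity of the boundary

Our last goal is to find how much boundary regularity is needed when $\rho$ is uniform on a domain. Theorem 4 shows that on domains with a $\gamma$-Hölder boundary, data of order $s$ remove $\min\{2s,1+2s\gamma\}$ dimensions in the worst case. For gradients the threshold is $\gamma=1/2$ in every dimension $n\ge2$. By comparison, Netrusov and Safarov [15] found the threshold $1-1/n$ for Weyl's law for the Neumann Laplacian.

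## 2. The minimax risk for a general kernel and distribution

Set

$$\kappa^2=\max\Big\{1,\ \sup_{x\in X}\sum_{|\alpha|\le s}D^{(\alpha,\alpha)}K(x,x)\Big\},\qquad \|f\|_{s,\rho}^2=\int|S_xf|^2\,d\rho .$$

By (1.1), $\operatorname{tr}S_x^*S_x\le\kappa^2$. So there are operators $0\preceq T\preceq G$ on $\mathscr H_K$, of trace at most $\kappa^2$, with $\langle Tf,f\rangle_K=\|f\|_\rho^2$ and $\langle Gf,f\rangle_K=\|f\|_{s,\rho}^2$. They need not commute.

**Definition 1.** For $\lambda,\mu>0$, let $N(\lambda,\mu)$ be the largest dimension of a subspace of $\mathscr H_K$ whose nonzero elements satisfy

$$\mu\|f\|_{s,\rho}^2+\lambda\|f\|_K^2<\|f\|_\rho^2. \tag{2.1}$$

Put

$$\mathcal N(\lambda)=\int_0^1N(\lambda,\mu)\,d\mu,\qquad r_m=\inf_{\lambda>0}\Big\{\lambda+\frac{\mathcal N(\lambda)}m\Big\}.$$

The function $N$ is nonincreasing in each variable, and it vanishes if $\mu\ge1$ or $\lambda\ge\kappa^2$. If (2.1) fails everywhere on a subspace of codimension $q$, then $N(\lambda,\mu)\le q$.

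**Lemma 1.** *For each $\lambda>0$ there are finitely many $\varphi_j\in\mathscr H_K$ and $\mu_j\in(0,1)$ such that $\langle G\varphi_i,\varphi_j\rangle_K=\delta_{ij}$, $(T-\lambda)\varphi_j=\mu_jG\varphi_j$, $\sum_j\mu_j=\mathcal N(\lambda)$, and*

$$\|f\|_\rho^2\le\lambda\|f\|_K^2+\sum_j\mu_j\langle G\varphi_j,f\rangle_K^2\qquad\forall f\in\mathscr H_K. \tag{2.2}$$

**Proof.** The operator $H=G-T+\lambda\succeq\lambda$ defines an equivalent inner product, in which $H^{-1}G$ is compact and self-adjoint. Take a basis $\{e_j\}$, orthonormal in this inner product, with $Ge_j=t_jHe_j$. In this basis the form of $T-\lambda-\mu G$ is diagonal, with entries $(1-\mu)t_j-1$.

Keep the finitely many $j$ with $t_j>1$, and put $\varphi_j=e_j/\sqrt{t_j}$ and $\mu_j=1-1/t_j$. Then $N(\lambda,\mu)=\#\{j:\mu_j>\mu\}$, and integration gives $\mathcal N(\lambda)=\sum_j\mu_j$. Dropping the nonpositive entries at $\mu=0$ gives (2.2). □

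The lemma suggests the estimator

$$\hat f_\lambda=\arg\min_{f\in\mathscr H_K}\Big\{\sum_j\mu_j\big(\langle G\varphi_j,f\rangle_K-b_j\big)^2+\lambda\|f\|_K^2\Big\},\qquad b_j=\frac1m\sum_{i=1}^my_i\cdot S_{x_i}\varphi_j. \tag{2.3}$$

A superscript $\mathbf x$ will mean that $\rho$ is replaced by the empirical measure of the inputs, also in the choice of $\varphi_j$ and $\mu_j$. In that case

$$\langle G^{\mathbf x}\varphi_j,f\rangle_K-b_j=\frac1m\sum_i(S_{x_i}f-y_i)\cdot S_{x_i}\varphi_j .$$

Thus $\hat f^{\mathbf x}_\lambda$ is (1.2) with a weight matrix on the residuals. The $\varphi_j$ and the minimizer lie in the span of the functions $(D^\alpha K)_{x_i}$, so they can be computed from the Gram matrix in [21, Theorem 2].

**Theorem 1.** *Let $K\in C^{2s}(X\times X)$ be a Mercer kernel and let $\rho$ be any probability measure on $X$.*

(a) *For every $m$, we have $10^{-5}r_m\le\mathcal R^{(s)}_m(\rho)\le(1+\kappa^2)r_m$.*

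(b) *There are absolute constants $A,C$ with the following property. Let $\lambda_0=A\kappa^2\log(2m)/m$, and let $\hat\lambda$ minimize $\lambda+\mathcal N^{\mathbf x}(\lambda)/m$ over $\{2\lambda_0,4\lambda_0,8\lambda_0,\dots\}$. Then*

$$\sup_{\|f^*\|_K\le1}\mathbb E\|\hat f^{\mathbf x}_{\hat\lambda}-f^*\|_\rho^2\le C(r_m+\lambda_0).$$

**Proof.** *Step 1: The upper bound in* (a). Let $e=\hat f_\lambda-f^*$. Expand the nonnegative quadratic objective in (2.3) about its minimizer and evaluate it at $f^*$. Together with (2.2), this gives

$$\|e\|_\rho^2\le\lambda\|e\|_K^2+\sum_j\mu_j\langle G\varphi_j,e\rangle_K^2\le\lambda+\sum_j\mu_j\big(\langle G\varphi_j,f^*\rangle_K-b_j\big)^2. \tag{2.4}$$

Each $b_j$ has mean $\langle G\varphi_j,f^*\rangle_K$. Its variance is at most $(1+\kappa^2)/m$, because $|S_xf^*|\le\kappa$ and $\|\varphi_j\|_{s,\rho}=1$. Take expectations and optimize over $\lambda$.

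*Step 2: The lower bound in* (a). We may assume $r_m>0$. Take $\lambda=r_m/2$, so that $\mathcal N(\lambda)/m\ge r_m/2$. Put $\Sigma=\sum_j\|\varphi_j\|_\rho^2$. Since $\|\varphi_j\|_\rho^2=\mu_j+\lambda\|\varphi_j\|_K^2$,

$$\Sigma\ge\mathcal N(\lambda),\qquad\sum_j\|\varphi_j\|_K^2\le\Sigma/\lambda .$$

Let $f^*=\sum_jg_j\varphi_j$, where the $g_j$ are independent centred Gaussians of variance $\eta^2=\min\{1/m,10^{-4}\lambda/\Sigma\}$. Then

$$\mathbb E\|f^*\|_K^2\le10^{-4},\qquad v:=\mathbb E\|f^*\|_\rho^2=\eta^2\Sigma\ge10^{-4}r_m/2,\qquad\mathbb E\|f^*\|_\rho^4\le3v^2 .$$

The posterior covariance of $(g_j)$ is $(\eta^{-2}I+\Gamma)^{-1}$, where $\Gamma_{jl}=\sum_iS_{x_i}\varphi_j\cdot S_{x_i}\varphi_l$. We have $\mathbb E\Gamma=mI$. By convexity of matrix inversion, the mean posterior covariance is at least $\eta^2I/2$. So every estimator has Bayes risk at least $v/2$.

Given an estimator with maximal risk $R$ on the unit ball, project it onto $\{g:\|g\|_\rho^2\le100v\}$. This does not increase its error when $\|f^*\|_K\le1$ and $\|f^*\|_\rho^2\le100v$. These conditions fail with probability $p\le4\cdot10^{-4}$. By the Schwarz inequality,

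$$v/2\le R+2v\big(\sqrt{3p}+100p\big)\le R+v/4 .$$

Hence $R\ge v/4\ge10^{-5}r_m$.

*Step 3: Proving* (b). We use a standard consequence of the operator Bernstein inequality [14]. Let $\hat Y$ be the average of $m$ independent, identically distributed positive operators of trace at most $\kappa^2$ and mean $Y$. If $A$ is large enough, then with probability at least $1-1/(2m^2)$,

$$\tfrac12(Y+\lambda_0)\preceq\hat Y+\lambda_0\preceq\tfrac32(Y+\lambda_0). \tag{2.5}$$

Indeed, after conjugation by $(Y+\lambda_0)^{-1/2}$, the centred summands have norm and variance at most $\kappa^2/\lambda_0$, and the variance has trace at most $(\kappa^2/\lambda_0)^2$. Let $\mathcal A$ be the event that (2.5) holds for both $T$ and $G$.

On $\mathcal A$, if $\lambda\ge2\lambda_0$ and $\mu\le1$, the empirical version of (2.1) implies $\mu\|f\|_{s,\rho}^2+\lambda\|f\|_K^2<3\|f\|_\rho^2$. Hence $\mathcal N^{\mathbf x}(\lambda)\le3\mathcal N(\lambda/3)$, and so

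$$\hat r:=\hat\lambda+\mathcal N^{\mathbf x}(\hat\lambda)/m\le6r_m+4\lambda_0 .$$

Now condition on the inputs and apply (2.4) to the empirical measure. Each $b_j$ has conditional variance $1/m$. So the squared empirical norm of the error $e$ and the quantity $\hat\lambda\|e\|_K^2$ both have conditional mean at most $\hat r$.

On $\mathcal A$, (2.5) then bounds the conditional mean of $\|e\|_\rho^2$ by $3\hat r$. Off $\mathcal A$ it is at most $\kappa^2\hat r/\hat\lambda\le\kappa^2+m$, since $\mathcal N^{\mathbf x}\le\operatorname{rank}T^{\mathbf x}\le m$. The complement of $\mathcal A$ has probability at most $m^{-2}$, and (b) follows. □

## 3. Reduction to graph Laplacians

From now on $K$ is the Matérn kernel, the reproducing kernel of $H^\tau(\mathbb R^n)$, with $\tau>n/2+\max\{s,1\}$. Restriction to $X$ and extension with minimal norm show that $N$ is unchanged if we work in $H^\tau(\mathbb R^n)$, and we do so. Put $k=\lfloor\tau\rfloor+1$. Constants in $\lesssim$ and $\asymp$ may depend on $n,s,\tau$ and the geometric hypotheses. They never depend on $m,\lambda,\mu$ or a scale.

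We need a classical form of local polynomial approximation.

**Lemma 2.** *Fix $C_0\ge1$. For each $j\ge0$, let $\mathcal B_j$ be a family of balls of radius $C_02^{-j}$ with $2^{-j}$-separated centres. For $f\in H^\tau$ there are polynomials $P_B$ of degree less than $k$, linear in $f$, such that the errors*

$$e_B=\|f-P_B\|_{L^\infty(B)}+2^{-j}\|\nabla(f-P_B)\|_{L^\infty(B)},\qquad B\in\mathcal B_j,$$

*satisfy $\sum_j2^{j(2\tau-n)}\sum_{B\in\mathcal B_j}e_B^2\lesssim\|f\|_K^2$.*

**Proof.** Split $f=\sum_{l\ge0}f_l$ into dyadic frequency shells and put $c_l=2^{l\tau}\|f_l\|_2$, so that $\sum c_l^2\asymp\|f\|_K^2$. If $g$ has spectrum in $\{|\xi|\le2^l\}$, the Sobolev inequality on cubes of side $2^{-\max(j,l)}$ gives

$$\sum_{B\in\mathcal B_j}\|g\|_{L^\infty(B)}^2\lesssim2^{n\max(j,l)}\|g\|_2^2 .$$

Let $P_B$ be the Taylor polynomial of $\sum_{l\le j}f_l$ at the centre of $B$. Apply the last bound to the $k$th derivatives of $f_l$ for $l\le j$, and to $f_l$ and $\nabla f_l$ for $l>j$. We get

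$$2^{j(\tau-n/2)}\Big(\sum_{B\in\mathcal B_j}e_B^2\Big)^{1/2}\lesssim\sum_{l\le j}2^{-(j-l)(k-\tau)}c_l+\sum_{l>j}2^{-(l-j)(\tau-1-n/2)}c_l .$$

Young's inequality for sequences completes the proof. □

**Definition 2.** Let $\rho$ have support $E\subset X$, normalized so that $\operatorname{diam}E\le1$. For $a>0$, we call $\rho$ *$a$-regular* if $\rho(B)\asymp r^a$ for all balls $B$ of radius $r\le1$ centred on $E$. We call it *nondegenerate* if, for the same balls and all polynomials $P$ of degree less than $k$,

$$\sup_B|P|^2\lesssim r^{-a}\int_B|P|^2\,d\rho. \tag{3.1}$$

Every $a$-regular measure with $a>n-1$ is nondegenerate [11, Chapter II]. The support need not be connected.

Let $\rho$ be $a$-regular and put $\sigma=\tau-(n-a)/2$, so that $\sigma>1+a/2$. Let $Z_j$ be a maximal $2^{-j}$-separated subset of $E$, and let $\mathcal B_j=\{B(z,2^{1-j}):z\in Z_j\}$. The $O(2^{ja})$ linear conditions $P_B=0$, $B\in\mathcal B_j$, imply $\|f\|_\rho^2\lesssim2^{-2j\sigma}\|f\|_K^2$ by Lemma 2. Hence

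$$N(\lambda,\mu)\lesssim\lambda^{-a/(2\sigma)}. \tag{3.2}$$

Conversely, disjoint smooth bumps of radius $r/2$ at the points of a maximal $r$-separated subset of $E$ span a space of dimension $\asymp r^{-a}$. On this space

$$\|\nabla f\|_\rho^2\lesssim r^{-2}\|f\|_\rho^2,\qquad\|f\|_K^2\lesssim r^{-2\sigma}\|f\|_\rho^2. \tag{3.3}$$

With Theorem 1, these two facts give the rate $\mathcal R_m^{(0)}(\rho)\asymp m^{-2\sigma/(2\sigma+a)}$ from values alone.

To treat gradients, consider the quadratic forms

$$W_\delta(u)=\iint\frac{|u(x)-u(y)|^2}{(\delta+|x-y|)^{a+2\sigma}}\,d\rho(x)\,d\rho(y),\qquad u\in L^2(\rho).$$

Each is the form of a weighted graph Laplacian on $E$. Let $0=w_1(\delta)\le w_2(\delta)\le\cdots$ be its min-max values in $L^2(\rho)$. For $0<\lambda,\mu\le1$, define

$$M(\lambda,\mu)=\#\big\{j\le\lambda^{-a/(2\sigma)}:\ w_j(\delta)<1/\lambda\big\},\qquad\text{where }\delta=(\lambda/\mu)^{1/(2\sigma-2)}. \tag{3.4}$$

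This quantity involves only distances and masses on $E$.

**Theorem 2.** *Let $s=1$, and let $\rho$ be $a$-regular and nondegenerate.*

(a) *There are constants $0<c<1<C$ such that $N(C\lambda,C\mu)\le M(\lambda,\mu)\le N(c\lambda,c\mu)$ for all $0<\lambda,\mu\le1$.*

(b) *The minimax risk satisfies*

$$\mathcal R^{(1)}_m(\rho)\asymp\inf_{0<\lambda\le1}\Big\{\lambda+\frac1m\int_0^1M(\lambda,\mu)\,d\mu\Big\}.$$

**Proof.** Put

$$V_r(u)=r^{-a}\iint_{|x-y|\le r}|u(x)-u(y)|^2\,d\rho\,d\rho .$$

For $\delta\le1$, choose $L\ge0$ with $2^{-L}\asymp\delta$. Summing a geometric series under the integral gives, for each fixed $C_0\ge1$,

$$W_\delta(u)\asymp\sum_{j=0}^L2^{2j\sigma}V_{C_02^{-j}}(u). \tag{3.5}$$

*Step 1: Gradients control differences.* Let $r=2^{-j}$ and $B\in\mathcal B_j$. Applying (3.1) to $\nabla P_B$, we find

$$(\operatorname{osc}_Bf)^2\lesssim r^2\sup_B|\nabla P_B|^2+e_B^2\lesssim r^{2-a}\int_B|\nabla f|^2d\rho+e_B^2 .$$

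Any two points of $E$ at distance at most $r$ lie in a common ball of $\mathcal B_j$. Hence

$$V_r(f)\lesssim r^2\|\nabla f\|_\rho^2+r^a\sum_{B\in\mathcal B_j}e_B^2 .$$

Since $\sigma>1$ and $2\sigma-a=2\tau-n$, (3.5) and Lemma 2 yield

$$W_\delta(f)\lesssim\delta^{2-2\sigma}\|\nabla f\|_\rho^2+\|f\|_K^2. \tag{3.6}$$

This also holds for $\delta>1$, where $W_\delta(f)\lesssim\|f\|_\rho^2\lesssim\|f\|_K^2$.

For the $\delta$ in (3.4) we have $\lambda\delta^{2-2\sigma}=\mu$. So for large $C$, a subspace counted by $N(C\lambda,C\mu)$ embeds in $L^2(\rho)$, and its nonzero elements satisfy $\lambda W_\delta(f)<\|f\|_\rho^2$. By (3.2), its dimension is at most $\lambda^{-a/(2\sigma)}$ if $C$ is large. This proves the first inequality in (a).

*Step 2: From differences to smooth functions.* For $\delta\le1$ we construct a linear map $U:L^2(\rho)\to H^\tau(\mathbb R^n)$ such that

$$\|Uu-u\|_\rho^2+\delta^2\|\nabla Uu\|_\rho^2\lesssim\delta^{2\sigma}W_\delta(u),\qquad\|Uu\|_K^2\lesssim\|u\|_\rho^2+W_\delta(u). \tag{3.7}$$

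It is a Whitney-type extension, as in [11], built from local constants and stopped at scale $\delta$.

For $r=2^{-j}$, choose smooth functions $\theta_z$, $z\in Z_j$, supported in $B(z,5r)$, with sum $1$ on the $3r$-neighbourhood of $E$. Choose also $\chi_j$, equal to $1$ on the $r/2$-neighbourhood of $E$ and supported in its $r$-neighbourhood. All these functions can be taken with derivatives $D^\alpha$ bounded by $C_\alpha r^{-|\alpha|}$. Let $u_{j,z}$ be the $\rho$-average of $u$ over $B(z,r)$, and set

$$g_j=\sum_{z\in Z_j}u_{j,z}\theta_z,\qquad v_j=\chi_j(g_j-g_{j-1}),\qquad Uu=g_0+\sum_{j=1}^Lv_j .$$

Then $Uu=g_L$ in a neighbourhood of $E$. For $z\in Z_j$ put

$$\omega_z^2=r^{-2a}\iint_{B(z,14r)^2}|u(x)-u(y)|^2\,d\rho\,d\rho .$$

By bounded overlap, $\sum_{z\in Z_j}\omega_z^2\lesssim r^{-a}V_{28r}(u)$.

On $B(z,2r)$, the partitions of levels $j$ and $j-1$ both sum to $1$. Every average that enters $g_j$ or $g_{j-1}$ there differs from $u_{j,z}$ by $O(\omega_z)$. Therefore, on this ball and for $|\alpha|\le k$,

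$$|D^\alpha(g_j-u_{j,z})|+|D^\alpha(g_{j-1}-u_{j,z})|\lesssim r^{-|\alpha|}\omega_z, \tag{3.8}$$

where the second term is omitted if $j=0$. Also $\int_{B(z,r)}|u-u_{j,z}|^2d\rho\lesssim r^a\omega_z^2$. Taking $j=L$ and using (3.5), we obtain the first bound in (3.7).

The balls $B(z,2r)$ cover the support of $v_j$. So (3.8) also gives

$$\int(1+2^{-j}|\xi|)^{2k}|\hat v_j(\xi)|^2d\xi\lesssim r^{n-a}V_{28r}(u).$$

Since $0<\tau<k$, we have $\sum_{j\ge1}2^{-2j\tau}(1+2^{-j}|\xi|)^{-2k}\lesssim(1+|\xi|)^{-2\tau}$. The Schwarz inequality at each frequency now yields

$$\Big\|\sum_{j=1}^Lv_j\Big\|_K^2\lesssim\sum_{j=1}^L2^{j(2\tau-n+a)}V_{28\cdot2^{-j}}(u)\lesssim W_\delta(u).$$

Finally $\|g_0\|_K\lesssim\|u\|_\rho$, and (3.7) is proved.

*Step 3: The second inequality in* (a). There is a subspace of $L^2(\rho)$ of dimension $M(\lambda,\mu)$ on which $\lambda W_\delta(u)\le\|u\|_\rho^2$. Suppose first that $\delta^{2\sigma}\le c_1\lambda$, with $c_1$ a small constant. On this subspace (3.7) gives

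$$\|Uu-u\|_\rho\le\tfrac12\|u\|_\rho,\qquad\mu\|Uu\|_{1,\rho}^2+\lambda\|Uu\|_K^2\lesssim\|u\|_\rho^2 .$$

So its image under $U$ has the same dimension and is counted by $N(c\lambda,c\mu)$ for small $c$.

If instead $\delta^{2\sigma}>c_1\lambda$, then $\mu\lesssim\lambda^{1/\sigma}$. Use (3.3) with $r$ a small constant multiple of $\lambda^{1/(2\sigma)}$. For small $c$ this gives $N(c\lambda,c\mu)\ge\lambda^{-a/(2\sigma)}\ge M(\lambda,\mu)$.

*Step 4: Proving* (b). Integrating (a) gives

$$C^{-1}\mathcal N(C\lambda)\le\int_0^1M(\lambda,\mu)\,d\mu\le c^{-1}\mathcal N(c\lambda).$$

The infimum in (b) is at most $2$, so parameters $\lambda>c$ in the definition of $r_m$ affect only constants. Hence that infimum is comparable to $r_m$, and Theorem 1 applies. □

## 4. Learning rates and the walk dimension

The spectra in Theorem 2 can be computed under the usual hypothesis of analysis on fractals.

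**Definition 3.** An $a$-regular measure has *walk dimension* $\beta\ge2$ if there is a self-adjoint operator $\mathcal L\succeq0$ on $L^2(\rho)$ with the following properties. The semigroup $e^{-t\mathcal L}$ has a symmetric nonnegative kernel $p_t$ with $\int p_t(x,y)\,d\rho(y)=1$. For some $c>0$ and all $x,y\in E$ and $0<r\le2$,

$$r^{-a}\mathbf 1_{\{|x-y|\le r\}}\lesssim p_{r^\beta}(x,y)\lesssim r^{-a}e^{-c|x-y|/r}. \tag{4.1}$$

Two-sided Gaussian or sub-Gaussian heat kernel bounds imply (4.1). It holds with $\beta=2$ on bounded connected Lipschitz domains [8], with $\beta=\log5/\log2$ on the Sierpiński gasket [3], and on generalized Sierpiński carpets [2].

It also holds on any arc with a parametrization satisfying $|x(t)-x(t')|\asymp|t-t'|^{1/a}$. There $\beta=2a$, as one sees by transporting reflected Brownian motion from an interval. Such arcs, which include the Koch curves, exist in $\mathbb R^n$ for all $1<a<n$ [1].

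**Theorem 3.** *Let $s=1$ and $m\ge2$. Let $\rho$ be $a$-regular and nondegenerate, with walk dimension $\beta$. Put*

$$d_*=\frac{2a}\beta,\qquad p=\frac{a(2\sigma-\beta)}{\beta(2\sigma-2)} .$$

(a) *If $p<0$, then $\mathcal R_m^{(1)}(\rho)\asymp m^{-2\sigma/(2\sigma+a)}$, so gradients gain only a constant factor. If $p=0$, this rate is multiplied by $(\log m)^{-a/(2\sigma+a)}$.*

(b) *If $0<p<1$, then $\mathcal R_m^{(1)}(\rho)\asymp m^{-(2\sigma-2)/(2\sigma-2+a-d_*)}$.*

(c) *If $p>1$, then $\mathcal R_m^{(1)}(\rho)\asymp m^{-2\sigma/(2\sigma+a-2)}$. If $p=1$, the same holds with $m/\log m$ in place of $m$.*

(d) *If $\max\{a,2\}<\beta<2\sigma$, then the unweighted algorithm (1.2) attains the rate in* (b) *when $\lambda$ is equal to that rate.*

**Proof.** *Step 1: The spectrum of $\mathcal L$.* By (4.1), $\operatorname{tr}e^{-t\mathcal L}=\iint p_{t/2}^2\,d\rho\,d\rho\asymp t^{-a/\beta}$ for $t\le1$. Let $z_1\le z_2\le\cdots$ be the eigenvalues of $\mathcal L$, and let $F(z)=\#\{j:z_j\le z\}$. Then

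$$F(z)\le e\operatorname{tr}e^{-\mathcal L/z},\qquad F(z)\ge\operatorname{tr}e^{-t\mathcal L}-e^{-tz/2}\operatorname{tr}e^{-t\mathcal L/2}.$$

Taking $t$ to be a large constant times $1/z$ shows that $F(z)\asymp z^{a/\beta}$ for large $z$. Moreover $z_1=0<z_2$, because $p_1$ is bounded below. Thus $z_j\asymp j^{\beta/a}$ for $j\ge2$.

*Step 2: The spectrum of $W_\delta$.* We use subordination, as in [19]. For $\delta\le1$, (4.1) gives

$$\int_\delta^2r^{-2\sigma}p_{r^\beta}(x,y)\frac{dr}r\asymp(\delta+|x-y|)^{-a-2\sigma}.$$

Also $\iint p_t(x,y)|u(x)-u(y)|^2d\rho\,d\rho=2\langle u,(1-e^{-t\mathcal L})u\rangle_\rho$. So $W_\delta$ is comparable to the form of an increasing function of $\mathcal L$. By the min-max principle, for $j\ge2$,

$$w_j(\delta)\asymp\int_\delta^2r^{-2\sigma}\min\{1,r^\beta j^{\beta/a}\}\frac{dr}r .$$

For $2\le j\le\delta^{-a}$, this means

$$w_j(\delta)\asymp\begin{cases}j^{2\sigma/a},&2\sigma<\beta,\\ j^{2\sigma/a}\log\big(ej^{-1/a}/\delta\big),&2\sigma=\beta,\\ \delta^{\beta-2\sigma}j^{\beta/a},&2\sigma>\beta.\end{cases} \tag{4.2}$$

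*Step 3: Proving* (a)–(c). Let $\lambda$ be small and put $\mathcal M(\lambda)=\int_0^1M(\lambda,\mu)\,d\mu$. The range $\mu<\lambda^{1/\sigma}$ contributes at most $\lambda^{-(a-2)/(2\sigma)}$. In the remaining range $\delta\le\lambda^{1/(2\sigma)}$, so (4.2) applies to every index $j\ge2$ in (3.4).

If $2\sigma<\beta$, then $M\asymp\lambda^{-a/(2\sigma)}$ in that range. So $\mathcal M(\lambda)\asymp\lambda^{-a/(2\sigma)}$.

If $2\sigma=\beta$ and $\mu\ge\lambda^{1/(2\sigma)}$, the logarithm in (4.2) is comparable to $\log(1/\lambda)$. Smaller values of $\mu$ contribute at most $\lambda^{(1-a)/(2\sigma)}$. So $\mathcal M(\lambda)\asymp(\lambda\log(1/\lambda))^{-a/(2\sigma)}$.

If $2\sigma>\beta$, put $\vartheta=(\beta-2)/(2\sigma-2)\in[0,1)$. Then $\lambda\delta^{\beta-2\sigma}=\lambda^\vartheta\mu^{1-\vartheta}$, and therefore

$$M(\lambda,\mu)\asymp(\lambda^\vartheta\mu^{1-\vartheta})^{-a/\beta}=\lambda^{-\frac{a-d_*}{2\sigma-2}}\mu^{-p},\qquad\lambda^{1/\sigma}\le\mu\le1. \tag{4.3}$$

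At $\mu=\lambda^{1/\sigma}$ the right side equals $\lambda^{-a/(2\sigma)}$. Integration gives

$$\mathcal M(\lambda)\asymp\begin{cases}\lambda^{-(a-d_*)/(2\sigma-2)},&0<p<1,\\ \lambda^{-(a-2)/(2\sigma)}\log(1/\lambda),&p=1,\\ \lambda^{-(a-2)/(2\sigma)},&p>1.\end{cases}$$

In each case, balancing $\lambda$ against $\mathcal M(\lambda)/m$ in Theorem 2(b) gives the stated rate.

*Step 4: Proving* (d). Here $0<p<1$ and $d_*<a$, so $\lambda\ge\lambda_0$ for large $m$. The error of (1.2) is $(G^{\mathbf x}+\lambda)^{-1}(\zeta-\lambda f^*)$, where $\zeta$ is centred with covariance $G^{\mathbf x}/m$ given the inputs.

On the event $\mathcal A$ from the proof of Theorem 1, we have $T\preceq G+\lambda\preceq2(G^{\mathbf x}+\lambda)$. So the conditional risk is at most

$$2\lambda+\frac2m\operatorname{tr}T(G+\lambda)^{-1}=2\lambda+\frac2m\int_0^1N(\lambda\mu,\mu)\,d\mu ,$$

where the equality is the min-max principle. The upper bound in (4.3) also holds for $\mu<\lambda^{1/\sigma}$, by (3.4). Theorem 2(a) therefore gives $N(\lambda\mu,\mu)\lesssim(\lambda^\vartheta\mu)^{-a/\beta}$, which is integrable because $a<\beta$. The conditional risk on $\mathcal A$ is thus $O(\lambda+\lambda^{-\vartheta a/\beta}/m)=O(\lambda)$.

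Off $\mathcal A$ the conditional risk is at most $\kappa^2(1+1/(m\lambda))$, which contributes $O(m^{-2})$. □

Case (a) is a statistical counterpart of Whitney's function that is not constant on a connected set of critical points [20]. Its threshold $\sigma=\beta/2$ is the critical Besov exponent of Jonsson [10] and of Grigor'yan, Hu and Lau [7]. It occurs, for instance, on the arcs above when $n=3$, $a>2$ and $1+a/2<\sigma<a$.

## 5. Derivative data on domains with Hölder boundary

We return to data of any order $s\ge1$. Let $n\ge2$ and $0<\gamma<1$. The uniform measure on the domains below need not be $n$-regular, so we apply Theorem 1 directly.

**Definition 4.** We call $X$ a *$\gamma$-Hölder domain* if it is a finite union of images, under similarities, of sets

$$\Omega=\{(x',t):x'\in[0,1]^{n-1},\ -1\le t\le\psi(x')\},$$

where $\psi\ge0$ is Hölder continuous with exponent $\gamma$.

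This includes the closure of every bounded domain with $C^{0,\gamma}$ boundary. The use of thin columns and rough graphs in the next proof follows the study of Neumann eigenvalues in [15]. The additional point here is that the norm of $\mathscr H_K$ limits the horizontal resolution, even across the complement of $X$.

**Theorem 4.** *Let $X$ be a $\gamma$-Hölder domain, and let $\rho$ have a density on $X$ that is bounded above and below by positive constants. For $m\ge2$, put*

$$d=n-\min\{2s,\,1+2s\gamma\},\qquad\epsilon_m=\begin{cases}m^{-2\tau/(2\tau+d)},&d>0,\\ \log m/m,&d=0,\\ 1/m,&d<0.\end{cases}$$

(a) *We have $\mathcal R_m^{(s)}(\rho)\lesssim\epsilon_m$.*

(b) *If $\gamma\ge1-1/(2s)$, then $\mathcal R_m^{(s)}(\rho)\asymp\epsilon_m$, which is the rate on a cube.*

(c) *For each $\gamma<1-1/(2s)$, there is a $\gamma$-Hölder domain on which $\mathcal R_m^{(s)}(\rho)\asymp\epsilon_m$.*

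**Proof.** By Theorem 1, it suffices to compare $\mathcal N(\lambda)$ with $\int_\delta^1w^{-d-1}dw$ for small $\delta\asymp\lambda^{1/(2\tau)}$.

*Step 1: A Poincaré inequality.* Let $\delta\le h\le1/2$ be dyadic. We claim that

$$\int_\Omega f^2\lesssim h^{2s}\sum_{|\alpha|=s}\int_\Omega|D^\alpha f|^2+\delta^{2\tau}\|f\|_K^2 \tag{5.1}$$

on a subspace whose codimension is at most a constant times

$$h^{-n}+h^{-1}\max\{\delta,h^{1/\gamma}\}^{\gamma+1-n}. \tag{5.2}$$

Divide $\Omega\cap\{t\le0\}$ into cubes of side $h$. On each, require $f$ to be orthogonal to the polynomials of degree less than $s$. The Bramble–Hilbert lemma [6] then controls this part of $\Omega$.

For $i\ge0$, put

$$\Omega_i=\Omega\cap\{ih\le t<(i+1)h\},\qquad A_i=\{\psi\ge ih\},\qquad\Lambda_i=[(i-2)h,(i-1)h].$$

Let $Q_i$ be the orthogonal projection in $L^2(\Lambda_i)$ onto polynomials in $t$ of degree less than $s$. For $x'\in A_i$, the vertical segment from height $(i-2)h$ to $\min\{\psi(x'),(i+1)h\}$ lies in $\Omega$ and has length between $2h$ and $3h$. Polynomial approximation on these segments gives

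$$\int_{\Omega_i}f^2\lesssim\int_{A_i\times\Lambda_i}|Q_if|^2+h^{2s}\int_{\Omega\cap\{(i-2)h\le t\le(i+1)h\}}|\partial_t^sf|^2. \tag{5.3}$$

Cover $A_i$ by dyadic cubes $I\subset[0,1]^{n-1}$, starting from side $h$. Discard $I$ if it misses $A_i$. Otherwise keep it if $\psi\ge(i-1)h$ on $I$, or if its side is $\delta$. Subdivide it in all remaining cases.

Let $\Pi_I$ be the orthogonal projection in $L^2(I)$ onto polynomials in $x'$ of degree less than $k$. For each kept cube require $\Pi_IQ_if=0$, which is a bounded number of conditions. The two projections commute, so

$$\int_{I\times\Lambda_i}|Q_if|^2\le\int_{I\times\Lambda_i}|f-\Pi_If|^2 .$$

If $\psi\ge(i-1)h$ on $I$, the box $I\times\Lambda_i$ lies in $\Omega$. The right side is then at most a constant times $h^{2s}\sum_{|\alpha|=s}\int_{I\times\Lambda_i}|D^\alpha f|^2$. The other boxes have disjoint interiors and are unions of dyadic cubes of side $\delta$. By Lemma 2, their total contribution is $O(\delta^{2\tau}\|f\|_K^2)$. Summing (5.3) over $i$ proves (5.1).

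It remains to count the conditions. There are $O(h^{-n})$ initial pairs $(I,i)$. A cube of side $w$ is subdivided at index $i$ only if $w>\delta$, $\min_I\psi<(i-1)h$ and $\max_I\psi\ge ih$. This forces $w\gtrsim h^{1/\gamma}$, and it happens for $O(w^\gamma/h)$ indices $i$. Summing $w^{1-n}w^\gamma/h$ over the admissible dyadic $w$ gives (5.2).

*Step 2: Proving* (a). Sum (5.1) over the pieces of $X$. Choose $h\asymp\mu^{1/(2s)}$ and $\delta\asymp\lambda^{1/(2\tau)}$ with small enough constants. If $h\ge\delta$, then $N(\lambda,\mu)$ is at most a constant times (5.2).

The case $h<\delta$ occurs only for $\mu\lesssim\delta^{2s}$. There we use $N\lesssim\delta^{-n}$, which follows from Lemma 2 just as (3.2) did. Hence

$$\mathcal N(\lambda)\lesssim\delta^{2s-n}+\int_\delta^1h^{2s-n}\frac{dh}h+\delta^{2s\gamma+1-n}+\int_{\delta^\gamma}^1h^{2s-(n-1)/\gamma}\frac{dh}h\lesssim\int_\delta^1w^{-d}\frac{dw}w .$$

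*Step 3: Proving* (b). Disjoint bumps of small side $w$ in an interior cube show that $N(\lambda,\mu)\gtrsim w^{-n}$ whenever $\lambda\le cw^{2\tau}$ and $\mu\le cw^{2s}$. Summing over dyadic $w\gtrsim\delta$ gives $\mathcal N(\lambda)\gtrsim\int_\delta^1w^{2s-n-1}dw$. In case (b) we have $d=n-2s$, so this matches Step 2.

*Step 4: Proving* (c). Take a $\mathbb Z^{n-1}$-periodic Lipschitz function $g$ with $0\le g\le1$. In the unit cell, let it equal $1$ on $[2/5,3/5]^{n-1}$ and vanish outside $(1/4,3/4)^{n-1}$. For a large integer $b$, let $X=\Omega$ with

$$\psi(x')=\sum_{l\ge1}b^{-l\gamma}g(b^lx').$$

This function of Weierstrass type is $\gamma$-Hölder.

Let $I$ be a grid cell of side $w=b^{-l}$. On $I$, the terms of index below $l$ oscillate by at most $Cw^\gamma/(b^{1-\gamma}-1)$. The terms of index above $l$ sum to at most $w^\gamma/(b^\gamma-1)$. So if $b$ is large, there is $t_I\ge0$ with

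$$|\psi(x')-t_I-w^\gamma g(x'/w)|\le w^\gamma/8\qquad\forall x'\in I. \tag{5.4}$$

Choose $\theta\in C_c^\infty((0,1)^{n-1})$ equal to $1$ near $[1/4,3/4]^{n-1}$, and a nonzero $\chi\in C_c^\infty((1/4,3/4))$. With $x_I$ the lower corner of $I$, put

$$f_I(x',t)=\theta\big((x'-x_I)/w\big)\,\chi\big((t-t_I)/w^\gamma\big).$$

By (5.4), the support of $f_I$ meets $X$ only where the first factor is locally equal to $1$. So every derivative of $f_I$ that involves a horizontal direction vanishes on $X$. Above the part of $I$ where $g(x'/w)=1$, the whole support lies in $X$.

The supports of the $f_I$ are disjoint. For $f=\sum_Ic_If_I$ we therefore have

$$\|f\|_\rho^2\asymp w^{n-1+\gamma}\sum_Ic_I^2,\qquad\|f\|_{s,\rho}^2\lesssim w^{-2s\gamma}\|f\|_\rho^2,\qquad\|f\|_K^2\lesssim w^{-2\tau}\|f\|_\rho^2 .$$

The last bound follows by interpolation between $L^2(\mathbb R^n)$ and $H^k(\mathbb R^n)$ [13].

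Thus $N(\lambda,\mu)\ge w^{1-n}$ whenever $\lambda\le cw^{2\tau}$ and $\mu\le cw^{2s\gamma}$. Summing over $w=b^{-l}\gtrsim\delta$ gives $\mathcal N(\lambda)\gtrsim\int_\delta^1w^{2s\gamma-n}dw$. In case (c) we have $d=n-1-2s\gamma$, so this matches Step 2. □

Two questions remain open. Theorems 2 and 3 treat first derivatives only; for higher orders on fractal sets Theorem 1 still gives the risk, but we have not evaluated it. Also, the algorithm in Theorem 1(b) adapts to $\rho$ but takes the noise level and the bound on $\|f^*\|_K$ as known, and we have not studied adaptation to these.
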